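# Extra Hops and Coordinates: The Limits of Bidirectional Search on Geometric Scale-Free Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cerf, Dayan, De Ambroggio, Kaufmann, Lengler and Schaller gave bidirectional searches for scale-free networks with power-law exponent $\tau\in(2,3)$. Their runtime exponent drops from $1/2$ to $\rho=(\tau-2)/(\tau-1)$ when one extra hop is allowed. We determine how much more can be gained on Geometric Inhomogeneous Random Graphs on the $d$-dimensional torus with decay parameter $\alpha>1$. The endpoints are random, and we count entries read from randomly ordered adjacency lists. Algorithms learn the weights of the vertices they meet, but have no exact-degree or vertex-pair queries.

If positions are hidden, the exponent $\rho$ is optimal even for finding an arbitrary path. If the algorithm also learns the positions of the vertices it meets, the optimal exponent for additive error $k$ converges, as $k\to\infty$, to
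$$\sigma=\Big(\frac1{\tau-2}+\frac1{\min\{\tau-2,\alpha-1\}}\Big)^{-1}<\rho,$$
and it exceeds $\sigma$ for every fixed $k$. So there are infinitely many $k$ at which one more hop gives a polynomial speedup. Even with positions, exact paths need exponent at least $1/2$, and for $\alpha\ge\tau-1$ additive error one needs exponent at least $\rho$. With positions and no length restriction, the optimal exponent is $\min\{\sigma,1/d\}$.

## 1 Introduction

Searching from both endpoints is an old way to speed up shortest-path computations [2], and it works especially well on scale-free networks. Sublinear runtimes were proved by Borassi and Natale [3] for models without geometry, and by Bläsius et al. [4] for hyperbolic random graphs. Cerf et al. [1] balance the two searches more finely. They obtain a shortest path in time $n^{1/2+o(1)}$, and a path with at most one extra hop in time $n^{(\tau-2)/(\tau-1)+o(1)}$. They state these bounds for Chung–Lu graphs and for Geometric Inhomogeneous Random Graphs (GIRGs) [5]. This raises two questions. If one extra hop buys a polynomial speedup, what do further hops buy? And can the geometry of a GIRG be used to search faster?

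Earlier lower bounds do not answer these questions. Alon et al. [9] prove square-root lower bounds for Erdős–Rényi and random regular graphs. Basu et al. [10] give a bound of the form $n^{\Omega(1)}$ for Chung–Lu graphs. Neither model has a geometry that an algorithm could learn and exploit. Bidirectional breadth-first search (BFS) is instance-optimal up to a factor of the maximum degree [12], but that factor exceeds $\sqrt n$ here.

On the algorithmic side, Mao [11] finds a $41/32$-approximate path in power-law graphs in time $O(n^{(1-1/\log\log n)/2})$. Greedy routing on GIRGs uses coordinates to find paths of stretch $1+o(1)$ [7], and for $\alpha>\tau-1$ positions alone suffice for efficient routing [8]. These routing results count hops, and each hop may inspect an entire neighborhood. As in [1], we count inspected edges.

In our model every adjacency list is in an independent uniformly random order. A *probe* names any vertex and returns the next unread entry of its list, or reports that none is left. A vertex is *seen* if it is one of the endpoints $s_0,s_1$, or has been probed or returned.

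- A *blind* algorithm learns the weight of every seen vertex.
- A *geometric* algorithm learns its position as well.

Both kinds know the model parameters and may be randomized. The algorithms of [1] are blind. An algorithm *finds* a path if it has read all its edges. Any algorithm that is correct on all graphs must do this, because deleting an unread edge changes no answer.

Throughout, the graph is a GIRG with fixed $\tau\in(2,3)$, $\alpha\in(1,\infty)$ and dimension $d$ (Definition 4.1). Unless we say otherwise, $s_0,s_1$ are uniformly random. Put
$$a=\tau-2,\qquad b=\min\{a,\alpha-1\},\qquad \rho=\frac a{1+a},\qquad \sigma=\frac{ab}{a+b}.$$
For $k\in\{0,1,\dots,\infty\}$, an algorithm *fails* if $s_0,s_1$ are connected but it finds no path of length at most $\operatorname{dist}(s_0,s_1)+k$. Let $g_k$ be the infimum of all $c$ such that some geometric algorithm with $n^c$ probes fails with probability $o(1)$. Our main result is that the gain from extra hops never stops.

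**Theorem 1.1.** *We have $g_k>\sigma$ for every finite $k$, and $\lim_{k\to\infty}g_k=\sigma$. Hence $g_{k+1}<g_k$ for infinitely many $k$. More precisely:*

1. *For every $\varepsilon>0$ there are a constant $k$ and a geometric algorithm with additive error at most $k$ on every input. With high probability it runs in time $n^{\sigma+\varepsilon}$ for all pairs $s_0,s_1$ simultaneously.*
2. *For every finite $k$ there is $\varepsilon>0$ such that a geometric algorithm with $n^{\sigma+\varepsilon}$ probes finds a path of length at most $\operatorname{dist}(s_0,s_1)+k$ only with probability $o(1)$.*

For example, let $\tau=2.5$, so that $\rho=1/3$. Then $\sigma=1/4$ for $\alpha\ge1.5$, and $\sigma=1/12$ for $\alpha=1.1$. Without positions, no number of extra hops takes the exponent below $\rho$.

**Theorem 1.2.** *A blind algorithm with $o(n^\rho/\log^3n)$ probes finds an $s_0$–$s_1$ path only with probability $o(1)$. Conversely, there is a blind algorithm with constant additive error that, with high probability, uses $O(n^\rho\log^2n)$ probes for all pairs simultaneously.*

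Positions alone do not improve the two exponents of [1] either, at least when $\alpha\ge\tau-1$.

**Theorem 1.3.** *We have $g_0\ge1/2$. If $\alpha\ge\tau-1$, then $g_1\ge\rho$. In both cases, an algorithm with a smaller exponent fails with probability $\Omega(1)$.*

Finally, the dimension matters once very long paths are acceptable.

**Theorem 1.4.** *We have $g_\infty=\min\{\sigma,1/d\}$. For every $\varepsilon>0$, a geometric algorithm with $n^{\sigma-\varepsilon}$ probes finds an $s_0$–$s_1$ path with $n^{o(1)}$ edges only with probability $o(1)$.*

**Proof idea.** Measure an edge by the volume of the ball that it spans. With $q$ probes one reaches weight about $q^{1/a}$. From there one finds an edge whose span is larger by a factor $q^{1/b}$. Crossing the torus in a few hops therefore needs $q^{1/a+1/b}\ge n$, that is, $q\ge n^\sigma$.

A slightly larger budget gives a choice among several long edges, which lets us steer towards the target. Each choice gains only a little precision, so the number of hops must grow as the exponent approaches $\sigma$. A blind algorithm cannot steer, because the offset between its two searches stays essentially uniform until they meet.

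The arguments that long edges are rare and land unpredictably go back to Kleinberg [13]. A similar competition between two kinds of long edges appears in first passage percolation [14]. Lemma 5.8 adapts the doubly exponential growth and truncated path counting used for typical distances [6, 15, 16].

**Scope of the bounds.** The lower bounds do not cover exact-degree queries, vertex-pair queries or preprocessing. Weights do determine large degrees up to constant factors. The upper bounds of [1] are proved in detail for Chung–Lu graphs and argued informally for GIRGs, and none of our proofs uses them. We do not determine the individual values $g_k$, nor whether $g_1\ge\rho$ for $\alpha<\tau-1$.

**Organization of the paper.** Section 2 fixes notation and tools. Section 3 presents the algorithms, and Section 4 the graph model. Section 5 proves correctness, the runtime bounds and the lower bounds.

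## 2 Preliminaries

### 2.1 Notation

We write *whp* for "with probability $1-o(1)$", and $\tilde O$ hides powers of $\log n$. Inequalities are meant for large $n$, and we omit inessential rounding. Note that
$$\sigma\le a/2<\rho<1/2,\qquad (1-\sigma/a)\,b=\sigma .$$

Let $\mathbb T$ be the $d$-dimensional torus of volume $n$ with the maximum norm. The *span* of two points is $D(x,y)=(2\|x-y\|)^d$. Thus $D^{1/d}$ is a metric, and $D(x,y)$ is uniform on $[0,n]$ when $y$ is uniform. Let $Q(x,V)$ be the ball of volume $\min\{V,n\}$ around $x$. Each vertex $v$ has a *mark* $(W_v,x_v)$, consisting of its weight and position. The span of two vertices, or of an edge, is the span of the positions.

### 2.2 Probabilistic tools

If $X$ is a sum of independent $[0,1]$-valued variables, the Chernoff bounds give $\mathbb P(X<\mathbb EX/2)\le e^{-\mathbb EX/8}$, and $\mathbb P(X>t)\le2^{-t}$ for $t>2e\,\mathbb EX$.

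We also use two standard facts about jump processes whose rates depend on the past.

- The expected number of jumps of a given kind is the expected time integral of their rate. The kind may itself depend on the past.
- Two such processes with the same initial law can be coupled by letting them jump together at the minimum of their rates. The probability that they separate is at most the expected time integral, under either process, of the $L^1$-distance between the rates.

## 3 Algorithms

Fix a small constant $\delta>0$ and set $z=n^\delta$ and $V_0=z^{3a/(\sigma(1-a))}$. We assume $\delta<\rho/4$ and $V_0\le n^{1/3}$. A vertex is *heavy* if its weight is at least $z$. It is a *base vertex* if its weight lies in $[z,2z]$. Entries that have been read are stored. If any step below is unsuccessful, the algorithm runs an ordinary BFS instead.

### 3.1 The geometric algorithm

We use three subroutines.

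- $\mathrm{Seek}(u,w,Q)$ scans the list of $u$ and returns the first entry with weight in $[w,2w]$ and position in $Q$.
- $\mathrm{Reweight}(u,w)$, for $z\le w\le\sqrt n$, uses the weights $w_0=z$ and $w_{t+1}=\min\{w_t^{2-a},w\}$, up to the first one equal to $w$. For each in turn it sets $u\leftarrow\mathrm{Seek}(u,w_t,Q(x_u,W_uw_t))$. It returns the final $u$.
- $\mathrm{Leg}(u,x,V)$ sets $w=V^{\sigma/a}$. It sets $w'=w$ if $b=a$, and $w'=z$ otherwise. It computes $v=\mathrm{Reweight}(u,w)$ and $v'=\mathrm{Seek}(v,w',Q(x,V/z))$, and returns $\mathrm{Reweight}(v',z)$.

**Algorithm $\mathrm{Route}(V)$**, for $V_0\le V\le n$.

1. For $j=0,1$, run BFS from $s_j$ until it sees a heavy vertex $h_j$. Put $r_j=\max\{\operatorname{dist}(s_j,h_j)-1,0\}$. If a component is exhausted, or the graph balls of radius $r_j$ around $s_j$ intersect, return the exact answer.
2. Set $u\leftarrow\mathrm{Reweight}(h_0,z)$ and $u'\leftarrow\mathrm{Reweight}(h_1,z)$.
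3. Cut a shortest segment from $x_u$ to $x_{u'}$ into $\lceil(n/V)^{1/d}\rceil$ equal pieces. For the far endpoint $x$ of each piece in turn, set $u\leftarrow\mathrm{Leg}(u,x,V)$.
4. For $V'=V/z,V/z^2,\dots$, as long as $V'\ge V_0$, set $u\leftarrow\mathrm{Leg}(u,x_{u'},V')$.
5. Compute $\mathrm{Reweight}(u,V_0)$ and $\mathrm{Reweight}(u',V_0)$. Read both of their lists to find a common neighbor. Return a path contained in the resulting walk.

### 3.2 The blind algorithm

Perform step 1. Then apply Reweight to $h_0$ and $h_1$ with $w=n^\rho\log^2n$, replacing every ball by $\mathbb T$. Read the lists of the two resulting vertices to find a common neighbor.

## 4 Graph Model

**Definition 4.1 (GIRG [5]).** Each of $n$ vertices independently draws a weight with density $\Theta(w^{-\tau})$ on $[1,\infty)$ and an independent uniform position in $\mathbb T$. We write $\nu$ for the law of a mark. Given the marks, edges are present independently with probabilities
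$$p_{uv}=\Theta\big(\min\{1,W_uW_v/D(u,v)\}^\alpha\big).$$
For given $n$, the value $p_{uv}$ depends only on the two weights and the distance.

We generate the list orders by giving every entry an independent exponential *timestamp* of mean one and sorting each list. An edge thus has two timestamps, one at each end.

### 4.1 Basic properties

A GIRG whp has a component of size $\Omega(n)$ [6]. So $s_0,s_1$ are connected with probability $\Omega(1)$. Also, $D(s_0,s_1)\ge n/\log n$ whp.

For a fixed vertex $u$ and a random mark $y\sim\nu$, we have
$$\mathbb E[p_{uy}\mid W_y=w]=\Theta(\min\{W_uw/n,1\}),\tag{1}$$
$$\mathbb E[p_{uy}\mid x_y=x]=O\big((W_u/D(x_u,x))^{1+b}\log n\big).\tag{2}$$
For (1), integrate over the uniform span. For (2), put $r=D(x_u,x)/W_u$, where we may assume $1\le r\le n$. Since $\alpha\ge1+b$, the left side is $O(r^{-1-b}\int_1^rw^{b-a-1}dw+r^{-1-a})$. Now use $b\le a$.

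The next lemma collects properties that hold at all vertices at once.

**Lemma 4.2.** *Whp the following hold.*

1. *All weights are at most $n$, all timestamps are below $3\log n$, and $\deg u=O(W_u+\log^2n)$ for all $u$.*
2. *For all $u$ and all integers $1\le t\le W_u/\log^2n$, the list of $u$ has at least $t$ timestamps below $t\log^2n/W_u$.*
3. *Let $1\le w\le n$, let $Q$ be a ball of volume at least one, and put $\mu=n\int_{[w,2w]\times Q}p_{uy}\,\nu(dy)$. Whenever $\mu\ge\log^3n$, the call $\mathrm{Seek}(u,w,Q)$ succeeds within $\tilde O(W_u/\mu)$ probes.*
4. *For a given $V=V(n)\in[z,n]$, any two vertices with span at most $V$ and weights at least $V^\rho\log^2n$ have a common neighbor.*
5. *Every BFS sees a heavy vertex or exhausts its component within $z^3$ vertex expansions, and hence within $O(z^4)$ probes.*

*Proof.* Parts 1 and 2 follow from union bounds and Chernoff bounds. Indeed, given the mark of $u$ with $W_u\le n$, the number of its timestamps below $\theta\le1$ is binomial with mean $\Theta(\theta W_u)$, by (1).

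For part 3, round the weight interval and the faces of $Q$ inwards to a fixed grid of mesh about $1/10$. This changes $\mu$ by a constant factor and leaves polynomially many cases. Let $\theta=\log^2n/\mu$. The number of suitable entries with timestamp below $\theta$ is binomial with mean $\Omega(\log^2n)$. The number of all entries below $\theta$ has mean $O(\theta W_u)$, where $\theta W_u=\Omega(\log^2n)$. Apply Chernoff bounds and a union bound.

For part 4, fix the two marks. In expectation, $\Omega(\log^2n)$ other vertices have weight at least $V^{1-\rho}/\log^2n$ and lie within span $V$ of the first vertex. Each is adjacent to both with probability $\Omega(1)$. So there is no common neighbor with probability $e^{-\Omega(\log^2n)}$.

For part 5, expose all weights, together with the positions, induced subgraph and timestamps of the non-heavy vertices. Partition $\mathbb T$ into cubes of volume $\Theta(1)$. Whp there are $\Omega(nz^{-1-a})$ heavy vertices, and no cube contains more than $\log^2n$ non-heavy ones.

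Suppose the BFS from $s$ expands $z^3$ vertices without seeing a heavy one. These vertices form a set $Y_s$ determined by the exposed data, and $Y_s$ has no heavy neighbor. But $Y_s$ meets at least $z^3/\log^2n$ cubes. Each heavy vertex is therefore adjacent to $Y_s$ independently with probability $\Omega(z^3/(n\log^2n))$. The probability that none is adjacent is $\exp(-\Omega(z/\log^2n))$. A union bound over $s$ finishes the proof. ∎

## 5 Proofs

### 5.1 Correctness

The guarantee on the path length does not depend on the graph model.

**Lemma 5.1.** *On every graph with arbitrary marks, $\mathrm{Route}(V)$ has additive error $O((n/V)^{1/d})$, and the blind algorithm has additive error $O(1)$. The constants depend on $\delta$.*

*Proof.* After step 1 both graph balls are known, with all distances from their centers. If they intersect, then some shortest path has a vertex in both. Minimizing the sum of the two distances over the intersection gives the exact answer.

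Otherwise $\operatorname{dist}(s_0,s_1)>r_0+r_1$, while the two BFS paths have total length at most $r_0+r_1+2$. Each call of Reweight or Leg adds $O(1)$ edges, and step 4 makes at most $1/\delta$ calls. ∎

### 5.2 Runtime

In this subsection we assume the conclusions of Lemma 4.2. The main point is that one leg reduces the span to the target by a factor of order $z$.

**Lemma 5.2.** *Let $u$ be a base vertex, let $V_0\le V\le n$, and let $D(x_u,x)=O(V)$. Then $\mathrm{Leg}(u,x,V)$ uses $\tilde O(z^2V^\sigma)$ probes and returns a base vertex within span $O(V/z)$ of $x$. The last constant does not depend on the constant in the hypothesis.*

*Proof.* First consider $\mathrm{Reweight}(u,w)$ for any heavy $u$. Its first Seek has $\mu=\Theta(\min\{W_uz,n\}z^{-1-a})=\Omega(z^{1-a})$ and costs $\tilde O(z^2)$. Each later Seek has $\mu=\Theta(w_{t-1}w_t^{-a})=\Omega(z^{(1-a)^2})$ and costs $\tilde O(w_t^a)$. So Reweight succeeds, costs $\tilde O(z^2+w^a)$, and ends within span $O(W_uz+w^2)$ of $u$.

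In Leg we have $w=V^{\sigma/a}\le\sqrt V$, and $wV^{-\sigma}\ge z^3$ by the choice of $V_0$. Thus $v$ is found with $\tilde O(z^2+V^\sigma)$ probes, and it has span $O(V)$ to all of $Q(x,V/z)$. If $b=a$, then $w=w'=\sqrt V$, and the next Seek has
$$\mu=\Omega\big((V/z)\,w^{-1-a}\big)=\Omega(wV^{-\sigma}/z).$$
If $b<a$, then $\alpha=1+b$ and
$$\mu=\Omega\big((V/z)\,z^{-1-a}(wz/V)^{1+b}\big)=\Omega(wV^{-\sigma}/z^2).$$
In both cases $\mu=\Omega(z)$ and the cost is $\tilde O(z^2V^\sigma)$. The final Reweight moves by span $O(wz)=O(V/z)$. ∎

*Proof of the upper bounds in Theorems 1.1, 1.2 and 1.4.* Step 1 costs $O(z^4)$. By induction, Lemma 5.2 applies to every leg, and step 4 ends with $D(u,u')=O(V_0)$. The two vertices in step 5 have weight at least $V_0$ and span $O(V_0^2)$. Since $2\rho<1$, they have a common neighbor by Lemma 4.2(4).

The total number of probes is at most $z^{C}(n/V)^{1/d}V^\sigma$, with $C$ independent of $\delta$. The running time is the same up to a logarithmic factor. Taking $V=n$ and $\delta$ small proves Theorem 1.1(1), and also $g_\infty\le\sigma$. Taking $V=V_0$ gives $g_\infty\le1/d$.

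The blind algorithm succeeds by Lemma 4.2(4) with $V=n$. Its cost is dominated by reading two lists of length $O(n^\rho\log^2n)$. ∎

### 5.3 Lower bounds

We begin by putting an arbitrary algorithm into a form in which discoveries have explicit rates. Give each vertex $u$ a *clock* $\theta_u$, initially zero. A probe of $u$ makes $u$ *active* and advances its clock to the next timestamp in its list. If the clock reaches $3\log n$ first, the list is reported as finished. The *work* is $\sum_uW_u\theta_u$, and we use it as the time parameter.

A *$B$-search* is a procedure of the following form. Initially a fixed set of at most $B$ *roots*, including $s_0,s_1$, is seen. The search probes only seen vertices, makes at most $B$ probes, and stops when the work reaches $B$. We always have $B=o(n)$. The *history* records the marks of all seen vertices, the clocks, and the entries read with their timestamps.

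**Lemma 5.3.** *An algorithm with $q$ probes is whp simulated by a $B$-search with $B=3q\log^3n$. The search is blind if the algorithm is.*

*Proof.* Unseen vertices are exchangeable. So we may assume that $s_0=1$, $s_1=2$, and that whenever the algorithm probes an unseen vertex, it takes the one with the smallest name. Declare $1,\dots,2q+2$ to be roots.

Suppose $u$ is probed $t\ge1$ times. If $t\le W_u/\log^2n$, then $W_u\theta_u\le t\log^2n$ by Lemma 4.2(2). Otherwise $W_u\theta_u\le3W_u\log n\le3t\log^3n$. Sum over $u$. By Lemma 4.2(1), no list is reported as finished too early. ∎

Call an edge *closing* if both of its ends were seen before it is first read. Put
$$\beta=B^{1+a}n^{-a}=(B/n^\rho)^{1+a}.$$

**Lemma 5.4.** *Every $B$-search has the following properties, where $u$ denotes the active vertex.*

1. *New vertices with mark in $dy$ appear at rate at most $2n\,p_{uy}\,\nu(dy)/W_u$. An unread edge to a given seen vertex $v$ appears at rate at most $p_{uv}/W_u$.*
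2. *The expected number of seen vertices of weight at least $w$ is $O(Bw^{-a})$. The expected total weight of the seen vertices of weight at most $w$ is $O(Bw^{1-a})$.*
3. *For $\gamma\ge0$, a closing edge of span at least $n^{1-\gamma}$ is read with probability $O(n^\gamma\beta)$.*

*Proof.* Fix the internal randomness, let $S$ be the seen set, and put $\pi_{vy}=p_{vy}(1-e^{-\theta_v})$. Apart from fixing the seen marks, the history imposes one condition on each vertex pair. Pairs are independent given the marks. Hence the unseen marks are conditionally independent, with law
$$\Psi^{-1}\prod_{v\in S}(1-\pi_{vy})\,\nu(dy).$$
By (1), the normalizing constant satisfies $1\ge\Psi\ge1-O(\sum_v\theta_vW_v/n)\ge1-O(B/n)$. The active clock runs at speed $1/W_u$, so new vertices appear at rate
$$\frac{n-|S|}{\Psi}\cdot\frac{p_{uy}e^{-\theta_u}}{W_u}\prod_{v\in S\setminus\{u\}}(1-\pi_{vy})\,\nu(dy).\tag{3}$$
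An unread edge to $v\in S$ appears at rate
$$\frac1{W_u}\cdot\frac{p_{uv}e^{-\theta_u-\theta_v}}{1-p_{uv}+p_{uv}e^{-\theta_u-\theta_v}}\le\frac{p_{uv}}{W_u}.\tag{4}$$
The only other jumps return an edge already read from its other end, each at rate $1/W_u$. This proves part 1.

By (1), new vertices with weight in $dw$ appear at rate $O(w^{-1-a})\,dw$. Integrating, and adding the roots, gives part 2.

For part 3, a weight above $n/B$ is seen with probability $O(\beta)$. Closing edges of the given span to vertices of smaller weight appear at rate $O(n^{\gamma-1}\sum W_v)$, where the sum is over the seen $v$ with $W_v\le n/B$. Their expected number is $O(B\cdot n^{\gamma-1}\cdot B(n/B)^{1-a})=O(n^\gamma\beta)$. ∎

#### 5.3.1 Blind algorithms

We compare the search with a process in which the explorations from different roots do not interact.

*Proof of the lower bound in Theorem 1.2.* Each root starts a *cluster*, and a new vertex joins the cluster $C(u)$ of the active vertex $u$. An $s_0$–$s_1$ path contains an edge between two clusters. By Lemma 5.3 we have $\beta=o(1)$, so it suffices to show that such an edge is read with probability $O(\beta)$.

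Define an *ideal* process by running the same search with modified rates. In (3), replace $(n-|S|)/\Psi$ by $n$ and restrict the product to $C(u)\setminus\{u\}$. In (4), set the rate to zero when $v\notin C(u)$. Lemma 5.4(2) still holds for this process, with the same proof.

The ideal rates are invariant under translating any single cluster, and a blind search ignores positions. We can therefore generate the ideal process by running it with all roots at the origin, and then shifting each cluster by an independent uniform vector.

Stop both processes when a weight above $n/B$ is seen. In the ideal process this has probability $O(\beta)$. At any history, the $L^1$-distance between the real and ideal rates is at most
$$O(B/n)+\frac n{W_u}\int p_{uy}\min\Big\{1,\sum_{v\in S\setminus C(u)}\theta_vp_{vy}\Big\}\nu(dy)+\sum_{v\in S\setminus C(u)}\frac{p_{uv}}{W_u}.$$
In the ideal process, average over the shifts of the clusters other than $C(u)$. By (1) and concavity, the minimum has mean $O(\min\{1,BW_y/n\})$. The middle term therefore has mean
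$$O\Big(\int_1^\infty w^{-1-a}\min\{1,Bw/n\}\,dw\Big)=O((B/n)^a).$$
The last term averages to $O(\sum_{v\in S}W_v/n)$. Before stopping, this has expectation $O((B/n)^a)$ by Lemma 5.4(2).

Integrating over work at most $B$, the two processes separate with probability $O(\beta)$. The ideal process never reads an edge between clusters, which proves the claim. ∎

#### 5.3.2 Paths of unrestricted length

From now on the search may use positions. The next lemma limits the supply of long edges.

**Lemma 5.5.** *For $1\le V\le n$, let $N(V)$ be the largest number of edges of span at least $V$ on any path read by a $B$-search. Then $\mathbb EN(V)=\tilde O(BV^{-\sigma})$.*

*Proof.* Put $w=V^{\sigma/a}\le\sqrt V$. A path has at most two edges at each vertex. So by Lemma 5.4(2), edges with an end of weight at least $w$ contribute $O(BV^{-\sigma})$.

For the remaining edges of span at least $V$, we have $p_{uv}/W_u=O(w^{-1}(wW_v/D(u,v))^{1+b})$. Define
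$$Z_u=\sum_{v:\;W_v<w,\;D(u,v)\ge V}\big(wW_v/D(u,v)\big)^{1+b},$$
where the sum ranges over the whole graph. Given $x_u$, the terms are independent and lie in $[0,1]$. Moreover,
$$\mathbb EZ_u=O(w^{1+b}V^{-b}\log n)=O(wV^{-\sigma}\log n).$$
Since $wV^{-\sigma}\ge1$, with probability $1-n^{-\omega(1)}$ all $Z_u$ are $O(wV^{-\sigma}\log^2n)$. As $Z_u\le n$ always, $\mathbb E\max_uZ_u$ obeys the same bound.

By Lemma 5.4(1), the remaining edges appear at rate $O(Z_u/w)$ as closing edges, and at rate $O(\mathbb EZ_u/w)$ otherwise. Integrate over the work. ∎

*Proof of the lower bounds in Theorem 1.4.* The geometric length of any path that has been read is at most $B+\sum_VN(V)(2V)^{1/d}$, where $V\le n$ ranges over the powers of two. The expectation of this bound is $\tilde O(B\max\{1,n^{1/d-\sigma}\})$.

If $B=n^c$ with $c<\min\{\sigma,1/d\}$, this is $n^{1/d-\Omega(1)}$. But whp $\|x_{s_0}-x_{s_1}\|=n^{1/d-o(1)}$, so whp no $s_0$–$s_1$ path is found.

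An $s_0$–$s_1$ path with $n^{o(1)}$ edges whp needs an edge of span $n^{1-o(1)}$. For $B=n^{\sigma-\Omega(1)}$, Lemma 5.5 shows that whp no such edge is read. ∎

#### 5.3.3 Constant additive error

Just above the exponent $\sigma$, a search can find long edges. It cannot find enough of them for a bounded number to add up to the required displacement.

**Lemma 5.6.** *For every $m\ge1$ there is $\varepsilon>0$ with the following property. Whp, a $B$-search with $B=n^{\sigma+\varepsilon}$ reads no path of at most $m$ edges that starts within span $\sqrt n$ of $s_0$ and ends within span $\sqrt n$ of $s_1$.*

*Proof.* Put $\gamma_j=(6m)^j\varepsilon$, and choose $\varepsilon$ so that $\gamma_{m+1}\le(\rho-\sigma)/4$. Fix $j\in\{0,\dots,m\}$ and write $\gamma=\gamma_j$. Call an edge *long* if its span is at least $n^{1-\gamma}$.

By Lemma 5.4, whp no long closing edge is read, and no weight above $w_*=n^{(\sigma+2\gamma)/a}$ is seen. Stop if either happens. Until then, by (2), long edges to new vertices in a set $X\subseteq\mathbb T$ appear at rate
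$$O\big(\operatorname{vol}(X)\,w_*^b\,n^{-(1-\gamma)(1+b)}\log n\big)\le\operatorname{vol}(X)\,n^{5\gamma-1}/B.\tag{5}$$
Here we used $\sigma(1+b/a)=b$, $b\le a<1$ and $\varepsilon\le\gamma$. Taking $X=\mathbb T$ shows that whp at most $n^{6\gamma}$ long edges are read. Stop if this number is exceeded as well.

Call a nonempty set of at most $m$ long edges a *hit* if some signed sum of their displacement vectors lies within span $(m+2)^dn^{1-6m\gamma}$ of $x_{s_1}-x_{s_0}$. At any moment, consider the positions at which a new long edge from the active vertex would complete a hit with edges already read. They form a set determined by the history, of volume $O(n^{6\gamma(m-1)}n^{1-6m\gamma})=O(n^{1-6\gamma})$. By (5), a hit is ever completed with probability $O(n^{-\gamma})$. Thus whp no hit is read, for any $j$.

Now take a path as in the statement. One of the $m+1$ intervals $[n^{1-\gamma_{j+1}},n^{1-\gamma_j})$ contains none of its spans. For this $j$, the edges that are not long, and the gaps at the two ends, each have span at most $n^{1-\gamma_{j+1}}$. The long edges therefore sum to within span $(m+2)^dn^{1-\gamma_{j+1}}$ of $x_{s_1}-x_{s_0}$. There is at least one long edge, because whp $D(s_0,s_1)\ge n/\log n$. So the path contains a hit. ∎

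To apply this, we show that nearly all of a short path stays close to its endpoints. The analysis of Route supplies the necessary bound on the distance.

**Lemma 5.7.** *There is a constant $k_0$ such that whp the following holds for all finite $k$. Every $s_0$–$s_1$ path of length at most $\operatorname{dist}(s_0,s_1)+k$ has a subpath of at most $k+k_0$ edges that starts within span $\sqrt n$ of $s_0$ and ends within span $\sqrt n$ of $s_1$.*

*Proof.* Choose an admissible $\delta<\min\{\sigma/16,1/(12d)\}$. Whp step 1 of Route uses $O(z^4)$ probes. By Lemmas 5.3 and 5.5, it then whp reads no edge of span $n^{1/4}$ or more. Its BFS trees have depth at most $z^3$, so they stay within span $z^{3d}n^{1/4}\le\sqrt n$ of their roots. In particular they are whp disjoint.

If a component is exhausted, no $s_0$–$s_1$ path exists. Otherwise Section 5.2, with $V=n$, gives $r_0+r_1<\operatorname{dist}(s_0,s_1)\le r_0+r_1+k_0$ for a constant $k_0$. Delete the first $r_0$ and the last $r_1$ edges of the path. ∎

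*Proof of Theorem 1.1.* Part 1 was proved in Section 5.2. For part 2, combine Lemma 5.7 with Lemma 5.6 for $m=k+k_0$, and halve $\varepsilon$ to absorb the logarithms in Lemma 5.3. The endpoints are connected with probability $\Omega(1)$, so $g_k>\sigma$. The sequence $(g_k)$ is non-increasing and stays strictly above its limit $\sigma$. Hence it drops infinitely often. ∎

#### 5.3.4 Additive error zero and one

We use the event that both BFS balls reach weight about $\sqrt n$ at the same depth. Fix a small $\eta>0$ and a large constant $\Lambda$. For $K\ge1$, define
$$\overline w_0=2K,\quad \overline w_{t+1}=(2^t\Lambda\,\overline w_t)^{1/a},\qquad \underline w_0=K,\quad \underline w_{t+1}=\big(\underline w_t/(2^t\Lambda)\big)^{1/a}.$$
Both $a^t\log\overline w_t$ and $a^t\log\underline w_t$ equal $\log K\pm O(1)$, uniformly in $t$ and $K$.

Take a large constant $K_0=K_0(\eta,\Lambda)$. Choose $K\in[K_0,K_0^{1/a}]$ and an integer $i=O(\log\log n)$ with $a^{-i}\log K=\frac{1+\eta}2\log n$. Then
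$$\sqrt n\le\underline w_i\le\overline w_i\le n^{1/2+\eta},\qquad \overline w_{i-1}\le\overline w_i^{\,a},\qquad \underline w_{t+1}>2\underline w_t .$$

For the rest of the paper we condition on $W_{s_0},W_{s_1}\in[K,2K]$. This event has probability $\Omega(1)$, so whp statements remain valid. An *arm* is a path $v_0=s_j,v_1,\dots,v_\ell$ with $\ell\le i$ that avoids $s_{1-j}$. It is *tame* if $W_{v_t}\le\overline w_t$ for all $t$.

**Lemma 5.8.** *The sum of $W_{v_\ell}$ over all tame arms of length $\ell$ from $s_j$ has expectation at most $\overline w_\ell$. With probability $\Omega(1)$, all arms are tame and $\operatorname{dist}(s_0,s_1)\le2i+1$.*

*Proof.* Given the weights, expose positions along a fixed path. By (1), the path is present with probability at most $\prod_{uv}CW_uW_v/n$, where the product is over its edges and $C$ is a constant. The expectation in question is therefore at most
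$$M_\ell=2K\prod_{t=1}^\ell C\,\mathbb E[W^2;W\le\overline w_t].\tag{6}$$
Since $\mathbb E[W^2;W\le w]=O(w^{1-a})$, induction gives $M_\ell\le\overline w_\ell$ for large $\Lambda$. Similarly, the expected number of arms that first violate tameness at step $t+1$ is $O(M_t\overline w_{t+1}^{-a})=O(2^{-t}/\Lambda)$. So all arms are tame with probability $1-O(1/\Lambda)$.

For $1\le t\le i$, let class $t$ consist of the vertices with weight in $[\underline w_t,2\underline w_t]$. The classes are disjoint. Since $\overline w_i^{1+a}\le n^{1-\Omega(1)}$, whp class $t$ has $\Omega(n\underline w_t^{-1-a})$ members for every $t$.

Starting from each $s_j$, move from class to class, exposing positions and edges as needed. By (1), step $t+1$ fails with probability $\exp(-\Omega(\underline w_t\underline w_{t+1}^{-a}))=\exp(-\Omega(2^t\Lambda))$. The two final vertices have weight at least $\sqrt n$. So they coincide or are adjacent with probability at least a constant that does not depend on $\Lambda$. Taking $\Lambda$ large proves the lemma. ∎

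Let $\mathcal H$ be the event in Lemma 5.8. In both parts of Theorem 1.3, we show that success together with $\mathcal H$ has probability $o(1)$.

*Proof of Theorem 1.3 for exact paths.* Consider a $B$-search with $B=n^{1/2-\varepsilon}$. Since $\theta_u\le B/W_u$, an edge can be read from $u$ only if its timestamp at $u$ is at most $B/W_u$. Given the graph and the marks, this has probability at most $\min\{1,B/W_u\}$.

On $\mathcal H$, a shortest path consists of two disjoint tame arms joined by an edge. We count such paths whose joining edge can be read from a specified end. Without the timestamp condition, the expected number with arm lengths $\ell,\ell'$ is at most $CM_\ell M_{\ell'}/n$. The condition replaces the last factor of (6) in one arm by $C\,\mathbb E[W\min\{W,B\}]=O(B^{1-a})$. If that arm has length zero, we keep $M_0=O(1)$. The expected total is
$$O(i^2\,\overline w_{i-1}B^{1-a}\,\overline w_i/n)\le n^{2\eta-(1-a)\varepsilon},$$
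which is $o(1)$ for small $\eta$. ∎

*Proof of Theorem 1.3 for additive error one.* Now $b=a$. Consider an algorithm with $n^{\rho-2\varepsilon}$ probes. We may assume $\rho-2\varepsilon>a/2$, and we take $\eta$ sufficiently small in terms of $a$ and $\varepsilon$. Put $B=n^{\rho-\varepsilon}$ and $R=n^{1/2+\rho}$. Let $A_j$ be the set of vertices on arms from $s_j$. On $\mathcal H$, up to probability $o(1)$, the following hold for $j=0,1$.

- The total weight of $A_j$ is at most $n^{1/2+2\eta}$.
- The vertices of $A_j$ at depth less than $i$ have total weight at most $n^{a/2+2\eta}$.
- All of $A_j$ lies within span $o(R)$ of $s_j$.

The first two statements follow from Lemma 5.8 and Markov's inequality. For the third, integrate (2). The expected number of tame arms whose last edge has span at least $Rn^{-\eta}$ is $\tilde O(\overline w_{i-1}^{1+a}(Rn^{-\eta})^{-a})$. This is $o(1)$ because $a/2+3\eta<\rho$, and arms have only $O(\log\log n)$ edges.

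Before running the algorithm, explore $A_0$ and $A_1$ by BFS, at a cost of $\tilde O(n^{a/2+2\eta})$ probes. Stop if this budget is exceeded, if one of the three statements fails, or if $D(s_0,s_1)<n/\log n$. By Lemma 5.3 we may treat the whole procedure as a $B$-search.

Call an edge *long* if its span is at least $n^{1-\eta}$. By Lemma 5.4, whp no long closing edge is read and no weight above $n/B$ is seen. The sets $A_0,A_1$ are disjoint, and any edge read between them would be long and closing.

A path of length at most $2i+2$ has at most one vertex outside $A_0\cup A_1$. A successful search must therefore read, after the BFS phase, edges from some outside vertex $v$ to both sets. One of these edges is long, and by symmetry we may assume it goes to $A_1$. This edge is not closing, so $v$ was first seen through it.

Call a vertex a *scout* if it is first seen after the BFS phase, through a long edge from $A_1$. It remains to show that whp no edge between a scout and $A_0$ is read. We do this in three steps.

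*Scouts near $s_0$.* Vertices of $A_1$ have weight at most $n^{1/2+2\eta}$. So by (2), scouts appear at rate at most $n^{-1-a/2+4\eta}$ per unit volume. The expected number within span $R$ of $s_0$ is at most
$$BRn^{-1-a/2+4\eta}=n^{2\rho-(1+a)/2-\varepsilon+4\eta}=o(1),$$
because $2\rho\le(1+a)/2$. We may thus consider only scouts $v$ with $D(v,s_0)\ge R$ and $W_v\le n/B$. These satisfy $D(v,u)=\Theta(D(v,s_0))$ for all $u\in A_0$.

*Edges read from a scout.* While a scout is active, edges to $A_0$ appear at rate $O(\sum_{u\in A_0}W_u/R)=O(n^{2\eta-\rho})$. Their expected number is $O(n^{2\eta-\varepsilon})=o(1)$.

*Edges read from $A_0$.* While a vertex of $A_0$ is active, edges to scouts appear at rate $O(Z)$, where $Z=\sum_vW_v/D(v,s_0)$ is summed over the scouts. By Lemma 5.4(1), scouts with mark in $dw\,dx$ appear at rate $O(n^{\eta-1}w^{-1-a})\,dw\,dx$. Hence at the end of the search
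$$\mathbb EZ=O\Big(Bn^{\eta-1}\int_1^{n/B}w^{-a}\,dw\int_R^n\frac{dD}D\Big)=\tilde O\big(n^\eta(B/n)^a\big).$$
The expected number of these edges is $O(B\,\mathbb EZ)=\tilde O(n^\eta\beta)=o(1)$.

So the algorithm fails with probability $\Omega(1)$. ∎
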